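# Strategizing against Low-Dimensional Learners in Bayesian Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner with $C$ private types and $N$ actions can hold a strategic optimizer to the Stackelberg value by minimizing swap regret over all $N^C$ pure strategies (Mansour, Mohri, Schneider and Sivan, 2022). We ask: (a) can an algorithm of the same kind do this with a much smaller state? (b) how much protection does a smaller family of deviations give? (c) does the compact "swapping between contexts" algorithm of that paper suffice? For a class of smooth learners that includes the usual exponential-weights reductions, we show that the state needs dimension $\Omega(N^{C-1})$. For large $N$, the best guarantee possible in dimension $N^{C-\ell}$ concedes $\Theta(\ell/C)$ per round. For (b) we find the optimal approximation ratio when $N$ is large, and we answer (c) negatively. The main lower bound uses Gromov's waist inequality to hide the optimizer's strategy from the learner's state.

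## 1 Introduction

How much must a learner remember to avoid being exploited? Many learning algorithms summarize the past in a few running totals and choose their next action from these totals. An opponent who knows the algorithm, called the optimizer, can look for patterns of play that the totals miss. The benchmark is the Stackelberg value, the most the optimizer can earn by committing to one mixed strategy against a best-responding opponent. A learner is *non-manipulable* if in no game can the optimizer beat this value by a constant per round.

Mansour et al. (2022) studied this problem when the learner has $N$ actions and one of $C$ private types. Their non-manipulable algorithm keeps a regret vector for each of the $N^C$ pure strategies. They also examined cheaper options. Low linear swap regret is not enough: in their example the optimizer earns $0.7575$ per round against a Stackelberg value of $0.74$. For an algorithm that swaps between contexts, they bounded the optimizer's payoff by a relaxation $\mathsf{CorrVal}$ of the Stackelberg value, and asked whether the algorithm is in fact non-manipulable.

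**Questions.** The exponential size might be an artifact of the reduction. Could some other choice of polynomially many totals do the job? The known lower bounds for swap regret do not exclude this. They concern short horizons, whereas non-manipulability concerns a fixed game as the horizon tends to infinity.

Even if small algorithms are manipulable, the example above loses only about two percent. Do linear or low-degree deviations always give most of the protection?

### 1.1 Our Results

We first consider *smooth* learners (Definition 1). Such a learner has a state in $\mathbb R^D$, a Lipschitz update and a single learning rate. It either accumulates statistics that are linear in the reward or has low regret on every interval. Examples are Hedge, projected gradient ascent, and the algorithm of Mansour et al. with Hedge as its subroutine. The statistics and the rule that turns them into actions are otherwise arbitrary.

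We prove that *every smooth learner with $D\le N^{C-1}/25$ is manipulable*, while dimension $CN^{C+1}$ suffices for non-manipulability. If $D\le N^{0.33C-6}$, the optimizer gains at least $1/100$ per round. For $N\ge\max(C,25)$ we obtain the trade-off up to constants: the least worst-case gain in dimension $N^{C-\ell}$ is $\Theta(\ell/C)$. It is attained by protecting most types with the exponential algorithm and giving up on the rest (Section 3).

We next fix a notion of regret rather than an algorithm. Let the optimizer's payoffs be nonnegative. Splitting the types into blocks of size $k$ uses about $N^k$ features of the learner's strategy and holds the optimizer to $\lceil C/k\rceil$ times the Stackelberg value. For large $N$ we show that *no family of deviations with up to $(N-1)^{k+1}/C$ features guarantees a ratio below $C/k$* (Section 4). For linear swap regret, the gap between $0.7575$ and $0.74$ becomes a gap between $1$ and $1/C$, the largest ratio possible.

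Finally, we give a game with two types and two actions per player in which the optimizer gains $1/16$ per round against swapping between contexts, run with Hedge (Section 5). This answers Question 3 of Mansour et al.

### 1.2 Related Work

Appendix A compares these results with the work since 2022 and credits the techniques we borrow.

## 2 Model and preliminaries

**Notation.** Let $V=[N]^C$ be the set of pure strategies, viewed as $0/1$ matrices, and let $\mathcal P=\Delta([N])^C$ be its convex hull. We use the $\ell_1$ norm for strategies, the $\ell_\infty$ norm for rewards and the Euclidean norm for states. Throughout, $N,C\ge2$. Asymptotic statements in the horizon $T$ hold all other parameters fixed. Proofs missing from the text are in Appendix B.

### 2.1 Games and equilibria

The learner's type $c$ is uniform on $[C]$. When the optimizer plays $i$ and the learner plays $j$, they receive $u_O(i,j,c)$ and $u_L(i,j,c)$, both in $[-1,1]$. In round $t$ they choose a mixed action $\alpha^t$ and a point $\beta^t\in\mathcal P$, and receive expected payoffs. The Stackelberg value $\mathsf{Val}(G)$ is the maximum of $u_O(\alpha,v)$ over all $\alpha$ and all best responses $v\in V$ to $\alpha$.

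As in Mansour et al., a learning algorithm $\mathcal A$ is deterministic and sees only the rewards $r^t_{c,j}=u_L(\alpha^t,j,c)$. It may know $T$. We write
$$\mathsf{Opt}(\mathcal A,G)=\limsup_{T\to\infty}\ \max_{\alpha^1,\dots,\alpha^T}\frac1T\sum_{t=1}^T u_O(\alpha^t,\beta^t),\qquad \mathsf{Gain}(\mathcal A)=\sup_G\big(\mathsf{Opt}(\mathcal A,G)-\mathsf{Val}(G)\big).$$
The learner is non-manipulable if $\mathsf{Gain}(\mathcal A)\le0$.

### 2.2 Learning algorithms and their states

Put $\langle r,\beta\rangle=\sum_{c,j}r_{c,j}\beta_{c,j}$. The regret on an interval $I$ of rounds is $\max_{v\in V}\sum_{t\in I}\langle r^t,v-\beta^t\rangle$.

**Definition 1.** Consider a learner with states $z^t\in\mathbb R^D$, $D\ge1$, given by
$$z^1=0,\qquad \beta^t=F_t(z^t),\qquad z^{t+1}=U_t(z^t,r^t).$$
The maps may depend on $T$. The learner is *smooth of dimension $D$* if there are a constant $K\ge1$ and rates $\eta=\eta_T\le T^{-1/2}$ with $\eta T\to\infty$ such that every $F_t$ is $K$-Lipschitz and one of the following holds.

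- **Cumulative.** $F_t=F$ and $U_t(z,r)=z+\eta A(z)r$. The linear maps $A(z)$ satisfy $\|A(z)\|\le K$ and $\|A(z)-A(z')\|\le K\|z-z'\|$. The regret on every initial interval is at most $K/\eta$.
- **Adaptive.** $\|U_t(z,r)-U_t(z',r')\|\le(1+K\eta)\|z-z'\|+K\eta\|r-r'\|$. The regret on every interval is at most $K/\eta$.

The constant $K$ may depend arbitrarily on $N$, $C$ and $D$. With $\eta=T^{-1/2}$, follow-the-regularized-leader with a strongly convex regularizer is cumulative, and projected gradient ascent is adaptive.

### 2.3 Regret with respect to a feature space

A *feature space* is a linear space $\mathcal M$ of real functions on $V$ that contains all the indicators $\mathbb I(v_c=j)$. Let $\Phi(\mathcal M)$ be the set of maps $\phi:V\to\mathcal P$ whose coordinates lie in $\mathcal M$. A learner who plays distributions $\rho^t\in\Delta(V)$ with means $\beta^t$ has *$\mathcal M$-regret*
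$$\max_{\phi\in\Phi(\mathcal M)}\sum_t\mathbb E_{v\sim\rho^t}\langle r^t,\phi(v)-v\rangle .$$
The smallest feature space has dimension $C(N-1)+1$ and gives linear swap regret. The largest has dimension $N^C$ and gives swap regret over $V$, which bounds polytope swap regret from above. We need two standard facts.

**Lemma 2.** *For every feature space $\mathcal M$, exponential weights over $\Phi(\mathcal M)$ is a cumulative smooth learner of dimension $CN\dim\mathcal M$ with $\mathcal M$-regret $O(\sqrt T)$.*

For $S\subseteq[C]$, let $G_S$ be $G$ with $u_O$ set to zero on the types outside $S$.

**Lemma 3.** *Suppose $\mathcal M$ contains every function of $(v_c)_{c\in S}$. If $\mathcal A$ has $\mathcal M$-regret $o(T)$, then $\mathsf{Opt}(\mathcal A,G_S)\le\mathsf{Val}(G_S)$.*

## 3 Smooth learners

The attack uses large rewards to steer most types through a list of pure strategies. At each stop it gives the remaining types a small reward, and the optimizer profits if they fail to respond. The signs of these rewards follow a fixed pattern. The difficulty is that the learner has a long time in which to discover the pattern. We prevent this by arranging that its state after each pass through the list is *exactly the same for every pattern*.

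### 3.1 A family of games

Fix $1\le m\le C/2$. Call the first $C-m$ types *steering types* and the other $m$ *victims*. Let $W\subseteq[N]^{C-m}$ be a set of $n$ words at pairwise Hamming distance at least $m$. Put $b(1)=1$ and $b(j)=-1$ for $j\ne1$.

For $\zeta\in(0,1]$ and $\psi\in\{\pm1\}^W$, the game $G_\psi$ gives the optimizer the actions $(w,s,e)\in W\times\{\pm1\}^2$, with these payoffs:

| Type $c$ | $u_L$ | $u_O$ |
|---|---|---|
| steering | $e\,\mathbb I(j=w_c)$ | $-\mathbb I(j\ne w_c)$ |
| victim | $\zeta s\,b(j)$ | $\tfrac12 s(\psi_w-b(j))$ |

By mixing, the optimizer can use any $s,e\in[-1,1]$. The learner's payoffs do not depend on $\psi$.

Let $\mathrm{miss}_w(\beta)=\sum_{c\le C-m}(1-\beta_{c,w_c})$, and let $b(\beta)$ be the mean of $b(j)$ under $\beta$, averaged over the victims. Both functions are $1$-Lipschitz, and
$$u_O\big((w,s,e),\beta\big)=\frac m{2C}\,s\big(\psi_w-b(\beta)\big)-\frac1C\,\mathrm{miss}_w(\beta).\tag{1}$$

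**Lemma 4.** $\mathsf{Val}(G_\psi)\le0$.

*Proof.* Let $v$ be a best response to $\alpha$, and let $x$ be its restriction to the steering types. There is a $\theta\in[-1,1]$ with
$$|\psi_w-\theta|\le 2\,\mathrm{dist}(x,w)/m\quad\text{for all }w\in W.$$
Indeed, if some $w_0\in W$ is at distance $d<m/2$ from $x$, then all other words are at distance at least $m-d$, and $\theta=(1-2d/m)\psi_{w_0}$ works. Otherwise $\theta=0$ works. Now
$$C\,u_O(\alpha,v)=\mathbb E_\alpha\Big[\frac m2s(\psi_w-\theta)-\mathrm{dist}(x,w)\Big]+\frac12\sum_{c>C-m}\mathbb E_\alpha[s]\,\big(\theta-b(v_c)\big).$$
The first term is nonpositive by the choice of $\theta$. Each remaining term is nonpositive because $b(v_c)$ maximizes $y\mapsto\mathbb E_\alpha[s]\,y$ on $[-1,1]$. ∎

### 3.2 Reward sequences that lead to the same state

Let $\gamma_n$ be the standard Gaussian measure on $\mathbb R^n$, and let $B^n$ be the unit ball. We use the following theorem of Gromov (2003), in the form of Klartag (2017, Theorem 1.1).

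> *If $1\le D\le n$ and $f:\mathbb R^n\to\mathbb R^D$ is continuous, then some fiber $Y=f^{-1}(y)$ satisfies $\gamma_n(Y+uB^n)\ge\gamma_D(uB^D)$ for all $u>0$.*

**Lemma 5.** *Let $n=25D$, let $f:[-1,1]^n\to\mathbb R^D$ be continuous, and let $\bar b\in[-1,1]^n$. There are a fiber $X$ of $f$ and a point $a^*\in X$ such that, for uniform $\psi\in\{\pm1\}^n$,*
$$\mathbb E_\psi\max_{a\in X}\langle a,\psi-\bar b\rangle\ge0.23n,\qquad \mathbb E_\psi\max_{a\in X}\langle a-a^*,\psi-\bar b\rangle\ge0.43n.$$

*Proof.* Let $\kappa$ clip each coordinate to $[-1,1]$. Apply the theorem to $f\circ\kappa$ to get $y$ and $Y$, and put $X=f^{-1}(y)$. This set is compact and nonempty.

Let $g\sim\gamma_n$, and let $\sigma$ be the lexicographically first nearest point to $g$ in the closed set $Y$. The distance $\|\sigma-g\|_2$ is stochastically dominated by the norm of a $D$-dimensional Gaussian, so its mean is at most $\sqrt D$. Hence $a=\kappa(\sigma)\in X$ satisfies
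$$\mathbb E\|a-\kappa(g)\|_1\le\sqrt{nD}=0.2n.$$
Take $\psi=\mathrm{sign}(g)$. We have $\mathbb E\,\kappa(g)=0$ and $\mathbb E\langle\kappa(g),\psi\rangle=n\,\mathbb E\min(|g_1|,1)\ge0.63n$. Therefore $\mathbb E\langle a,\psi\rangle\ge0.43n$ and $\mathbb E\langle a,\bar b\rangle\le0.2n$, which gives the first bound.

For the second, let $a^*$ maximize $\langle\cdot,\bar b\rangle$ on $X$. Then $\langle a-a^*,\bar b\rangle\le0$ and $\mathbb E\langle a^*,\psi\rangle=0$. ∎

A cumulative learner may stop responding to steering once its state is far from the origin, so we need a way to bring it back. For a reward sequence $S=(r^1,\dots,r^p)$, let $z\cdot S$ be the state reached from $z$. Define its weight $|S|=\eta\sum_t\|r^t\|$ and its inverse $S^{-1}=(-r^p,\dots,-r^1)$.

**Lemma 6.** *For a cumulative learner and sequences $S,S'$ of equal length,*
$$\|z\cdot S-z'\cdot S'\|\le e^{K|S|}\big(\|z-z'\|+K|S-S'|\big),\qquad \|z\cdot S\cdot S^{-1}-z\|\le K^2\eta|S|e^{K|S|}.$$

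*Proof.* One step changes a distance $\Delta$ between states to at most $(1+K\eta\|r\|)\Delta+K\eta\|r-r'\|$. Iterating gives the first bound.

For a single reward $r$ and any state $y$, we have $y\cdot r\cdot(-r)-y=\eta\,(A(y)-A(y\cdot r))r$, which has norm at most $K^2\eta^2\|r\|$. Let $S_t$ be the prefix of $S$ of length $t$. By the first bound, $z\cdot S_t\cdot S_t^{-1}$ and $z\cdot S_{t-1}\cdot S_{t-1}^{-1}$ differ by at most $e^{K|S|}K^2\eta^2\|r^t\|$. Sum over $t$. ∎

### 3.3 The lower bound

**Theorem 7.** *Let $1\le m\le C/2$, and let $\mathcal A$ be a smooth learner of dimension*
$$D\le\frac{N^{C-2m+1}}{25\binom C{m-1}}.$$
*There is a game $G$, independent of $T$ and with $100D$ optimizer actions, such that $\mathsf{Opt}(\mathcal A,G)\ge\mathsf{Val}(G)+\frac m{10C}$.*

*Proof.* A Hamming ball of radius $m-1$ in $[N]^{C-m}$ has at most $\binom C{m-1}N^{m-1}$ points. We can therefore choose $W$ greedily with $n=25D$ words. Fix an order on $W$ and put $\varepsilon=m/(1000C)$.

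We will choose constants $H\ge1$ and $\zeta$, both independent of $T$. Let $h=\lceil H/\eta\rceil$, so that $\eta h\le2H$. For every large $T$ and every $\psi$, we describe a strategy in $G_\psi$. It consists of cycles of a common length $O(h)=o(T)$, with two properties:

1. The learner's state at the start of each cycle does not depend on $\psi$.
2. Averaged over $\psi$, each cycle pays the optimizer at least $0.104\,m/C$ per round.

Rounds after the last full cycle cost $o(T)$. So for every large $T$, some $\psi$ gives a total of at least $mT/(10C)$. One $\psi$ does so for infinitely many $T$, and Lemma 4 completes the proof.

**Adaptive learners.** Take $H=K/\varepsilon$. For $a\in[-1,1]^W$, let $S(a)$ play $(w,a_w,1)$ for $h$ rounds, for each $w\in W$ in turn. Fix the starting round and state of a cycle, and let $f(a)$ be the state after $S(a)$. The map $f$ is continuous.

During the rounds assigned to $w$ the reward is constant. Compare the learner with the pure strategy that plays $w$ on the steering types and a best action on each victim. This gives $\sum_t\mathrm{miss}_w(\beta^t)\le K/\eta\le\varepsilon h$ over those rounds.

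The states under $S(a)$ and $S(0)$ always differ by at most $2KnH\zeta e^{2KnH}$. Choose $\zeta$ so small that the corresponding strategies differ by at most $\varepsilon$. Let $\bar b_w$ be the average of $b(\beta^t)$ over the rounds of $S(0)$ assigned to $w$. By (1), $S(a)$ pays at least
$$\frac m{2Cn}\langle a,\psi-\bar b\rangle-2\varepsilon$$
per round.

Take $X$ from Lemma 5. By induction, it does not depend on $\psi$. The optimizer plays $S(a)$ for an $a\in X$ maximizing $\langle a,\psi-\bar b\rangle$. Property 1 persists because $f$ is constant on $X$. The average payoff is at least $0.115\,m/C-2\varepsilon$, which gives property 2.

**Cumulative learners.** Suppose the optimizer repeats $(w,0,1)$ from the initial state. The regret then equals $\sum_t\mathrm{miss}_w(\beta^t)$. Since $\eta T\to\infty$, for large $T$ there is a $\tau_w\le K/(\varepsilon\eta)$ such that the state $z_w$ after $\tau_w$ rounds satisfies $\mathrm{miss}_w(F(z_w))\le\varepsilon$. Put $\bar b_w=b(F(z_w))$.

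A *visit to $w$ with amplitude $s$* consists of
$$\tau_w\text{ rounds of }(w,0,1),\qquad h\text{ rounds of }(w,s,0),\qquad \tau_w\text{ rounds of }(w,0,-1).$$
Call the middle rounds *probes*. The inverse of a visit is a visit with the opposite amplitude. We take $\zeta=\delta/H$, with $\delta\le1$ to be chosen. The probes of a visit then have weight at most $2\delta$, and the whole visit has weight at most $\Lambda=2K/\varepsilon+2$. Note that $\Lambda$ does not depend on $H$.

We now choose $\delta$. Assume $\eta\le\delta$, which holds for large $T$. Zero rewards do not move the state. So by comparing a visit with the visit of amplitude zero and using both parts of Lemma 6, we find that it displaces the state by at most $\Gamma_0\delta$, where $\Gamma_0=e^{K\Lambda}(2K+K^2\Lambda)$. Moreover, if a visit to $w$ starts at $z$, its probes occur at states within $e^{K\Lambda}\|z\|+2K\delta$ of $z_w$.

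Consider any $2n$ consecutive visits that start at a state of norm at most $\delta$. Every probe of $w$ then occurs within $\Gamma\delta$ of $z_w$, where $\Gamma=e^{K\Lambda}(1+2n\Gamma_0)+2K$. Set $\delta=\varepsilon/(K\Gamma)$. The learner's strategy in such a probe is within $\varepsilon$ of $F(z_w)$, so by (1) the probe pays at least
$$\frac m{2C}\,s(\psi_w-\bar b_w)-2\varepsilon.\tag{2}$$
Finally, set
$$H=\max\big\{2K/\varepsilon^2,\ K^2n\Lambda e^{Kn\Lambda}/\delta\big\}.$$

Let $S(a)$ visit each $w$ in turn with amplitude $a_w$. For a cycle starting at $z$, apply Lemma 5 to $f(a)=z\cdot S(a)$ to get $X$ and $a^*$. The optimizer picks $a\in X$ maximizing $\langle a,\psi-\bar b\rangle$, and plays $S(a)$ followed by $S(a^*)^{-1}$. The cycle ends at
$$z\cdot S(a)\cdot S(a^*)^{-1}=z\cdot S(a^*)\cdot S(a^*)^{-1}.$$
The right side does not depend on $\psi$, which gives property 1.

By Lemma 6, this state is within $K^2\eta n\Lambda e^{Kn\Lambda}$ of $z$. There are at most $\eta T/H$ cycles, and $\eta^2T\le1$. By the choice of $H$, every cycle therefore starts at a state of norm at most $\delta$, and (2) holds throughout.

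A cycle has $2nh$ probes. It has at most $4nK/(\varepsilon\eta)\le2nh\varepsilon$ other rounds, each paying at least $-1$. Its total payoff is thus at least
$$2nh\Big(\frac m{4Cn}\langle a-a^*,\psi-\bar b\rangle-3\varepsilon\Big).$$
By Lemma 5, the average payoff per round is at least $(0.1075\,m/C-3\varepsilon)/(1+\varepsilon)\ge0.104\,m/C$. This is property 2. ∎

### 3.4 A matching upper bound

**Theorem 8.** *There is a non-manipulable smooth learner of dimension $CN^{C+1}$. For $1\le m<C$, there is a smooth learner of dimension at most $C^2N^{C-m+1}$ with $\mathsf{Gain}\le2m/C$.*

**Corollary 9.** *Let $\mathcal A$ be a smooth learner of dimension $D$.*

1. *If $D\le N^{C-1}/25$, then $\mathsf{Gain}(\mathcal A)\ge1/(10C)$.*
2. *If $D\le N^{0.33C-6}$, then $\mathsf{Gain}(\mathcal A)\ge1/100$.*
3. *If $N\ge\max(C,25)$ and $2\le\ell\le C-4$, then the infimum of $\mathsf{Gain}$ over smooth learners of dimension at most $N^{C-\ell}$ is $\Theta(\ell/C)$, with absolute constants.*

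**Remark.** Theorem 7 does not cover discontinuous rules such as regret matching, learners with a growing number of time scales, or learners that observe the optimizer's action. Some restriction is necessary, since efficient non-manipulable learners of the last two kinds exist (Appendix A). The theorem is asymptotic, and the horizon at which it takes effect can be very large.

**Question 1.** Is exponential dimension necessary for every non-manipulable no-regret learner whose maps $F_t$ and $U_t$ are merely continuous, with $D$ independent of $T$?

## 4 Low-dimensional notions of regret

By Lemma 2 and Corollary 9, low $\mathcal M$-regret cannot imply non-manipulability unless $\dim\mathcal M>N^{C-2}/(25C)$. We now determine how good an approximation smaller feature spaces can guarantee.

**Theorem 10.** *Let $1\le k<C$.*

1. *There is a feature space $\mathcal M$ of dimension at most $CN^k$ such that every learner with $\mathcal M$-regret $o(T)$ satisfies $\mathsf{Opt}(\mathcal A,G)\le\lceil C/k\rceil\,\mathsf{Val}(G)$ whenever $u_O\ge0$.*
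2. *Let $q=N-1\ge C$ be a prime power. For every feature space with $\dim\mathcal M\le q^{k+1}/C$, there are a game with $u_O\in\{0,1\}$ and a learner with $\mathcal M$-regret $O(\sqrt T)$ such that $\mathsf{Opt}(\mathcal A,G)=1$ and $\mathsf{Val}(G)\le k/C$.*

If $k$ divides $C$, the best ratio is therefore *exactly* $C/k$ for every dimension budget between $CN^k$ and $q^{k+1}/C$. This range is nonempty when $q\ge3C^2$.

For linear swap regret, take $k=1$ and $q>C^2$. The resulting game also has $\mathsf{CorrVal}(G)=1$, as the proof shows. For $u_O\ge0$, the per-context Stackelberg value of Mansour et al. is at most $C\cdot\mathsf{Val}(G)$, since the optimizer can target the most valuable type. In the worst case, then, the cap $\mathsf{CorrVal}$ is no better than the cap from treating each type separately.

## 5 Swapping between contexts

Algorithm 2 of Mansour et al. runs an external-regret algorithm $\mathcal A_{c,j}$ for each type $c$ and action $j$. Its arms are the $N$ actions and the $C$ types, where arm $c'$ means "play $\beta^t(c')$". An arm's reward is $\beta^t(c)_j$ times its utility to type $c$. Given the output distributions $\gamma_{c,j}$, the learner plays a solution of
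$$\beta(c)_j=\sum_{j'}\beta(c)_{j'}\Big(\gamma_{c,j',j}+\sum_{c'}\gamma_{c,j',N+c'}\,\beta(c')_j\Big).\tag{3}$$
The selected solution need not depend continuously on the state, so this algorithm needs its own argument.

**Theorem 11.** *There is a game with two types, two actions per player and $\mathsf{Val}(G)\le0$ with the following property. Suppose every $\mathcal A_{c,j}$ is Hedge with uniform initial weights and a common rate $\eta$, where $\eta\to0$ and $\eta T/\log T\to\infty$. Then the optimizer can earn $T/16-o(T)$, however the solutions of (3) are selected.*

In this game the optimizer's payoff is the learner's regret against one linear deviation. The algorithm therefore has linear swap regret $\Omega(T)$, and hence polytope swap regret $\Omega(T)$.

## Appendix A. Related Work

Braverman et al. (2018) and Deng et al. (2019) showed how to exploit mean-based learners, which follow the cumulative reward of each action. Theorem 7 allows exponentially many statistics of the learner's choosing. Collina et al. (2026) show that separate Blum–Mansour learners can be jointly manipulated. Our learners may share all information across types.

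Rubinstein and Zhao (2024) proved that low polytope swap regret is necessary for non-manipulability in Bayesian games without negligible types. Their theorem converts regret into a gain for the optimizer, and ours identifies learners that cannot avoid this regret. Arunachaleswaran et al. (2025) showed that a learner who knows its payoffs and sees the optimizer's actions needs only the weaker profile swap regret, which can be minimized efficiently. See also Anagnostides et al. (2026b).

Dagan et al. (2024) and Peng and Rubinstein (2024) efficiently obtain $o(T)$ swap regret over $V$, using a number of time scales that grows with $T$. Daskalakis et al. (2024) and Anagnostides et al. (2026a) rule out polynomial convergence rates for swap regret in extensive-form games. Those bounds hold for all algorithms, but do not constrain a fixed game as $T\to\infty$. Efficient algorithms for linear, low-degree and feature-based deviations are given by Fujii (2023) and Zhang et al. (2024, 2025). Theorem 10 measures the strategic protection that these guarantees provide. Its case $k=1$ has a counterpart in persuasion, where Candogan and Strack (2021) show that screening can beat a public signal by a factor equal to the number of types.

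Paying the optimizer the learner's regret against a fixed deviation is the device of Mansour et al. (2022, Lemma 1), and we use it in Sections 3 and 5. Topological lower bounds on continuous encodings are classical (DeVore et al., 1989). Lemma 2 is the reduction of Blum and Mansour (2007), Stoltz and Lugosi (2007) and Gordon et al. (2008). Chen and Peng (2020) used the Markov chain tree theorem to prove stability of such a reduction. Lemma 3 is the cap of Deng et al. (2019) applied to a block of types.

## Appendix B. Omitted proofs

### B.1 Proof of Lemma 2

The set $\Phi(\mathcal M)$ is a polytope in the space $L=\mathcal M^{C\times N}$. Let $\Phi_0$ be its vertex set, which includes all constant maps into $V$. The state is a linear functional $z\in L^*$.

Let $p_z(\phi)\propto e^{z(\phi)}$ on $\Phi_0$. Consider the Markov chain on $V$ with transition probabilities
$$Q_z(v,v')=\sum_{\phi\in\Phi_0}p_z(\phi)\prod_c\phi(v)_{c,v'_c}>0,$$
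and let $\rho_z$ be its stationary distribution. The learner plays $\rho_z$, and $F(z)$ is its mean. It updates with $\eta=T^{-1/2}$ and $(A(z)r)(\phi)=\mathbb E_{v\sim\rho_z}\langle r,\phi(v)\rangle$.

This is Hedge on $\Phi_0$. By stationarity, Hedge's expected reward in a round is $\langle r,F(z)\rangle$. Its regret bound therefore gives $\mathcal M$-regret $O(\sqrt T)$ on every initial interval, and this includes external regret.

Each $\log p_z(\phi)$ is Lipschitz in $z$. Having a Lipschitz logarithm is preserved by products, ratios and positive linear combinations. By the Markov chain tree theorem, $\rho_z(v)$ is a ratio of sums of products of entries of $Q_z$. So $\log\rho_z(v)$ is Lipschitz, and since $\rho_z(v)\le1$, so is $\rho_z(v)$. Hence $F$ and $A$ are bounded and Lipschitz. ∎

### B.2 Proof of Lemma 3

Take horizons and optimizer sequences whose average payoffs tend to $\mathsf{Opt}(\mathcal A,G_S)$. Pass to a subsequence along which $\frac1T\sum_t\alpha^t\otimes\rho^t$ converges to a distribution $\mu$ on pairs $(i,v)$.

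For $x\in[N]^S$, $c\in S$ and $j\in[N]$, the map "if $v|_S=x$, change $v_c$ to $j$" belongs to $\Phi(\mathcal M)$. No such map increases the learner's payoff under $\mu$. So for each $x$ of positive probability, every $x_c$ is a best response to the conditional law of $i$ given $v|_S=x$. The optimizer's conditional payoff in $G_S$ is thus at most $\mathsf{Val}(G_S)$. Average over $x$. ∎

### B.3 Proofs of Theorem 8 and Corollary 9

Let $S=[C-m]$. Let $\mathcal M$ be spanned by the functions of $v|_S$ and the coordinate indicators, and use the learner of Lemma 2. We have $\dim\mathcal M=N^C$ when $m=0$, and $\dim\mathcal M\le N^{C-m}+mN\le CN^{C-m}$ otherwise. The optimizer's payoffs in $G$ and $G_S$ differ by at most $m/C$, so Lemma 3 gives
$$\mathsf{Opt}(\mathcal A,G)\le\mathsf{Val}(G_S)+m/C\le\mathsf{Val}(G)+2m/C.$$
This proves Theorem 8.

Part 1 of the corollary is Theorem 7 with $m=1$. For part 2, take $m=\lceil C/10\rceil$. Then $N^{C-2m+1}\ge N^{0.8C-1}$, the entropy bound gives $\binom C{m-1}\le2^{0.47C}\le N^{0.47C}$, and $25\le N^5$.

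For the lower bound in part 3, take $m=\lfloor(\ell+1)/3\rfloor$. Since $25\binom C{m-1}\le N^m$, Theorem 7 applies up to dimension $N^{C-3m+1}\ge N^{C-\ell}$. For the upper bound, take $m=\ell+3$ in Theorem 8. ∎

### B.4 Proof of Theorem 10

**Part 1.** Partition the types into $\lceil C/k\rceil$ blocks of size at most $k$. Let $\mathcal M$ be spanned by the functions that depend on a single block. Since $u_O\ge0$, each block $S$ has $\mathsf{Val}(G_S)\le\mathsf{Val}(G)$. Apply Lemma 3 and sum over the blocks.

**Part 2.** Name the learner's actions $\mathbb F_q\cup\{\bot\}$. Let $W\subseteq\mathbb F_q^C$ be the Reed–Solomon code obtained by evaluating the polynomials of degree at most $k$ at $C$ distinct points. It has $q^{k+1}$ words, and any $k+1$ coordinates determine a word.

Let $d=\dim\mathcal M$. Evaluating a basis of $\mathcal M$ maps $W$ into an affine space of dimension $d-1$, because $\mathcal M$ contains the constants. Tverberg's theorem says that any family of at least $(C-1)d+1$ points in such a space can be partitioned into $C$ classes whose convex hulls share a point. Since $Cd\le|W|$, we obtain a partition $W=W_1\cup\dots\cup W_C$ and distributions $\mu_c$ on $W_c$ such that, with $\mu=\frac1C\sum_c\mu_c$,
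$$\mathbb E_{\mu_c}f=\mathbb E_\mu f\qquad\text{for all }f\in\mathcal M\text{ and }c\in[C].\tag{4}$$

The optimizer's actions are the words of $W$. With $\delta=1/(2C^2)$, define
$$u_O(w,j,c)=\mathbb I(j\ne\bot),\qquad u_L(w,j,c)=\begin{cases}0&j=\bot,\\ \delta\,\big(\mathbb I(w\in W_c)-1/C\big)&j=w_c,\\ -1&\text{otherwise.}\end{cases}$$

*The Stackelberg value.* Suppose $k+1$ types $c$ have best responses $j_c\ne\bot$ to $\alpha$. Each has nonnegative utility, so $\Pr_\alpha[w_c\ne j_c]\le\delta$. The unique word $w^*$ that matches all these $j_c$ therefore has probability
$$p\ge1-C\delta>\frac C{C+1}.$$
Since $k+1\ge2$, one of these types has $w^*\notin W_c$. Its utility is at most $-p\delta/C+(1-p)\delta<0$, a contradiction. Hence $\mathsf{Val}(G)\le k/C$.

*The learner.* Suppose both players play the same word $w\sim\mu$, and let $\phi\in\Phi(\mathcal M)$. Moving type $c$ to an action other than $w_c$ or $\bot$ only hurts it. Its expected gain from $\phi$ is thus at most
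$$-\delta\,\mathbb E_\mu\Big[\phi(w)_{c,\bot}\big(\mathbb I(w\in W_c)-1/C\big)\Big]=\frac\delta C\Big(\mathbb E_\mu\,\phi(w)_{c,\bot}-\mathbb E_{\mu_c}\phi(w)_{c,\bot}\Big)=0,\tag{5}$$
by (4).

Build a sequence of words as follows. Let $w^t$ maximize $t\mu(w)$ minus the number of earlier occurrences of $w$. After each step, these deficits all exceed $-1$ and sum to zero. So the counts in every prefix of length $t$ are within $|W|$ of $t\mu$.

The learner plays $w^t$ in round $t$ as long as all past rewards are those generated by the optimizer playing $w^1,w^2,\dots$. After the first mismatch it starts the algorithm of Lemma 2. By (5), its $\mathcal M$-regret is $O(1)$ up to the switch, and it is $O(\sqrt T)$ afterwards. An optimizer who follows the sequence earns $1$ in every round.

Finally, $\mathsf{CorrVal}(G)$ is the optimizer's best payoff over families of joint distributions, one per type, under which no type gains by misreporting or by swapping actions. Give type $c$ the law of $(w,w_c)$ for $w\sim\mu$. Both kinds of deviation lie in $\Phi(\mathcal M)$, so (5) gives $\mathsf{CorrVal}(G)=1$. ∎

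### B.5 Proof of Theorem 11

The learner's actions are $j\in\{0,1\}$. The optimizer's actions are $(s,e)=(1,-1)$ and $(s,e)=(-\frac14,1)$. The payoffs are:

| Type | $u_L$ | $u_O$ |
|---|---|---|
| 1 | $sj$ | $s(1-j)$ |
| 2 | $ej$ | $-sj$ |

Let $x$ and $y$ be the probabilities with which types 1 and 2 play action 1. The optimizer earns $\frac s2\big((1-y)-x\big)$, which is the learner's gain from replacing $x$ by $1-y$. Against a best response this is nonpositive, so $\mathsf{Val}(G)\le0$.

The optimizer plays its first action for $\lfloor T/4\rfloor$ rounds (phase I) and its second action afterwards (phase II).

By (3), the expected rewards of $\mathcal A_{c,0}$ and $\mathcal A_{c,1}$ add up to the utility of type $c$. Each type therefore has regret $o(T)$ on every initial interval. This gives
$$\sum_{\rm I}(1-x_t)=o(T),\qquad\sum_{\rm I}y_t=o(T),\qquad\sum_{\rm II}(1-y_t)\le T/4+o(T).\tag{6}$$
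We will show that $\sum_{\rm II}(1-x_t)=O(1)$. The optimizer's total is then
$$\frac12\sum_{\rm I}(1-x_t-y_t)+\frac18\sum_{\rm II}(x_t+y_t-1)\ge\frac T{16}-o(T).$$

Label the four arms of type 1 by $0$, $1$, "self" and "other". They play action 1 with probabilities $0$, $1$, $x$ and $y$. Let $g$ and $h$ be the distributions of $\mathcal A_{1,1}$ and $\mathcal A_{1,0}$. Equation (3) rearranges to
$$(1-x)\big(h_1+(h_{\rm self}-g_{\rm self})x+h_{\rm other}\,y\big)=x\big(g_0+g_{\rm other}(1-y)\big).$$
With $\lambda=\min(h_1,\ h_1+h_{\rm self}-g_{\rm self})$, every solution therefore satisfies
$$(1-x)\lambda\le g_0+g_{\rm other}.\tag{7}$$

In $\mathcal A_{1,1}$, arm 1 leads arm 0 by $\sum_tx_ts_t$ and leads "other" by $\sum_tx_t(1-y_t)s_t$. By (6), both leads are $T/4-o(T)$ after phase I. Phase II reduces them by at most $3T/16+1$. So for large $T$, throughout phase II,
$$g_0+g_{\rm other}\le2e^{-\eta T/20}.\tag{8}$$

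We next bound $\lambda$ at the start of phase II. At that point, arm 1 has the largest cumulative reward and arm 0 the smallest, in both subroutines. Hence $g_{\rm self}\le\frac12$, $h_1\ge\frac14$ and $h_{\rm self}\ge h_0$. In round 1, the only solution of (3) is $x=y=\frac12$. So in $\mathcal A_{1,0}$, arm 1 leads "other" by $\sum_{\rm I}(1-x_t)(1-y_t)\ge\frac14$. Consequently
$$h_1+h_{\rm self}-\tfrac12\ \ge\ \tfrac12(h_1-h_{\rm other})\ \ge\ \tfrac18\big(1-e^{-\eta/4}\big)\ \ge\ \eta/64.$$

Now consider any round of phase II, and let $\xi$ be the sum of $1-x_t$ over the earlier rounds of that phase. Each cumulative reward in $\mathcal A_{1,0}$ has changed by at most $\xi$ during the phase. Thus $h_1$ and $h_1+h_{\rm self}$ have each fallen by at most $2\eta\xi$. In $\mathcal A_{1,1}$, arm 1 leads "self" by $\sum_tx_t(1-x_t)s_t\ge-\xi$, so $g_{\rm self}\le\frac12+\eta\xi$. It follows that $\lambda\ge\eta/64-3\eta\xi$.

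If $\xi\le1/400$, then $\lambda\ge\eta/128$, and (7) and (8) give
$$1-x_t\le\frac{256}\eta e^{-\eta T/20}\le\frac1{400T}$$
for large $T$, since $\eta T/\log T\to\infty$. By induction, $\xi\le1/400$ throughout phase II. ∎
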